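# EFFICIENT UNIFORM LIMIT THEOREMS UNDER LENGTH-BIASED SAMPLING AND TYPE I CENSORING

Claude

*Autonomous unpublished manuscript*

Zamini and Jomhoori (2020) proved a uniform central limit theorem for an estimator of the lifetime law $F$ under length-biased sampling and type I censoring. They assumed lifetimes bounded away from zero and a finite bracketing entropy integral in $L^2(F)$. We reweight the estimator and obtain a smaller Gaussian limit under weaker hypotheses. For every $F$ with finite mean, and every index class whose estimating functions form a Donsker class, the new process converges to the best limit that a regular estimator can have. Under an envelope condition, a compact law of the iterated logarithm (LIL) holds with the same covariance. The index functions need not be square integrable. For the Hölder class of order $\alpha\in(1/2,1]$, both theorems hold if $E(Y^{-1})<\infty$ and $\int_1^\infty z^{(2\alpha-3)/4}\sqrt{1-F(z)}\,dz<\infty$. When $F$ has an eventually nonincreasing density, these conditions are also necessary for the existence of a regular estimator with a tight limit on that class.

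2010 *Mathematics Subject Classification.* 60F15, 60F17, 62G20, 62N02.

*Key words and phrases.* Asymptotic efficiency, Donsker class, Length-biased sampling, Uniform limit theorems.

## 1. Introduction

**1.1. Brief review.** Let $\mathbb P_n$ be the empirical measure of independent observations $X_1,\dots,X_n$ with law $P$, and put $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. Write $\|\cdot\|_{\mathcal G}$ for the norm of the space $L^\infty(\mathcal G)$ of bounded functions on a class $\mathcal G$. The class is Glivenko–Cantelli if $\|\mathbb P_n-P\|_{\mathcal G}\to0$ almost surely. It is Donsker if $\mathbb G_n$ converges in law in $L^\infty(\mathcal G)$ to a tight Gaussian process. Ossiander (1987) showed that a finite bracketing entropy integral gives the Donsker property. Kuelbs and Dudley (1980) and Dudley and Philipp (1983) passed from that property to the compact LIL.

Such theorems have been extended to incomplete data, for instance by Gill, Vardi and Wellner (1988) for biased sampling without censoring and by Bae and Kim (2003) for Kaplan–Meier integrals. Zamini and Jomhoori (2020) treated length-biased sampling with type I censoring, using the estimator of De Uña-Álvarez (2004). That estimator ignores the values of the censored observations.

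Efficiency has been studied through the nonparametric maximum likelihood estimator (NPMLE) of Vardi (1989). Extending Vardi and Zhang (1992), Asgharian and Wolfson (2005) proved its weak convergence and efficiency for length-biased censored data. Their results concern the distribution function of a continuous law with bounded support, on intervals determined by the censoring law. The NPMLE cannot serve for general laws and general classes: Example 2.1 shows that it may be inconsistent for a single function having all moments.

We use calibration weights instead, an idea from survey sampling (Deville and Särndal, 1992). Arradi-Alaoui (2021) proved Donsker theorems for empirical measures adjusted to finitely many known moments. Wang and Peng (2023) allowed infinitely many constraints, for a fixed functional and well-conditioned Gram matrices. Plassier, Portier and Segers (2020) gave error bounds for control variates that are uniform over classes of integrands. Ridge regularization of infinitely many constraints appears in Carrasco and Florens (2000) and Oates, Girolami and Chopin (2017). Here one sequence of weights is shown to be efficient for every $F$ and every Donsker class, with no condition on entropy or on Gram matrices.

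**1.2. Length-biased sampling and type I censoring.** Let $Y>0$ be a lifetime with distribution function $F$, mean $\mu<\infty$ and upper endpoint $\tau_F$. Put $\bar F=1-F$. An individual is sampled when $Y\ge T$, where $T$ is the truncation time. The assumptions of Zamini and Jomhoori (2020) are:

**(i)** $Y$ and $T$ are independent;

**(ii)** $T$ is uniform on $(0,\tau_L)$, with $\tau_L\ge\tau_F$;

**(iii)** censoring occurs at $T+\tau$, for a known $\tau>0$;

**(iv)** $F$ vanishes on a neighbourhood of zero.

Under (i)–(iii), a sampled pair $(T,Y)$ has law $\mu^{-1}I\{0<t\le y\}\,dt\,dF(y)$. We take this law, together with (iii), as the model. It also makes sense for $\tau_F=\infty$, where it is the usual stationary model. We do not assume (iv).

Put $Z=\min(Y,T+\tau)$, $\delta=I\{Y\le T+\tau\}$ and $w(y)=\min(y,\tau)$. The law $P$ of $X=(Z,\delta)$ is
$$P(dz,1)=\mu^{-1}w(z)\,dF(z),\qquad P(dz,0)=\mu^{-1}\bar F(z)I\{z>\tau\}\,dz. \tag{1.1}$$
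The conditional law of $T$ given $X$ does not involve $F$, so nothing is lost by using only $X_1,\dots,X_n$. The estimator $\widehat F$ of De Uña-Álvarez gives $Z_i$ a mass proportional to $\delta_i/w(Z_i)$.

The two parts of (1.1) are linked. Let $\mathcal H$ be the space of Borel functions $h$ that vanish on $(0,\tau]$ and satisfy $\int h^2\bar F\,dz<\infty$. For $h\in\mathcal H$ define
$$\psi_h(y)=\int_0^yh(z)\,dz,\qquad \kappa_h(z,\delta)=\frac{\delta\,\psi_h(z)}{\tau}-(1-\delta)h(z).$$
Since $\int|h|\bar F\,dz<\infty$, Fubini's theorem shows that $\psi_h\in L^1(F)$ and $\int\psi_h\,dF=\int h\bar F\,dz$. Hence $P\kappa_h=0$.

We use countably many of these constraints. Set
$$h_j(z)=2^{-j}e^{-j(z-\tau)/\tau}I\{z>\tau\},\qquad g_j=\kappa_{h_j},\qquad j\ge1 .$$
Then $|g_j|\le2^{-j}$, so $g=(g_j)$ takes values in the unit ball of $\ell^2$. Let $\lambda_n=2^{-k}$ for $16^k\le n<16^{k+1}$, so that $n^{-1/4}\le\lambda_n<2n^{-1/4}$. Define
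$$\Sigma_n=\mathbb P_n(g\otimes g),\qquad \theta_n=(\Sigma_n+\lambda_n)^{-1}\mathbb P_ng,\qquad v_i=\max\{\tfrac12,\;1-\langle\theta_n,g(X_i)\rangle\}.$$
The weights are obtained from an $n\times n$ linear system. Before truncation at $1/2$ they solve $v+Kv/(n\lambda_n)=(1,\dots,1)^\top$, where $K_{il}=\langle g(X_i),g(X_l)\rangle$.

Given $\mathcal F\subset L^1(F)$, attach a nonrandom $h_\varphi\in\mathcal H$ to each $\varphi\in\mathcal F$. We estimate $\int\varphi\,dF$ by
$$\widetilde F(\varphi)=\frac{\sum_{i=1}^n v_i\big[\delta_i(\varphi-\psi_{h_\varphi})(Z_i)/w(Z_i)+(1-\delta_i)h_\varphi(Z_i)\big]}{\sum_{i=1}^n v_i\delta_i/w(Z_i)} . \tag{1.2}$$
The basic choice is $h_\varphi=0$. Then $\widetilde F$ is a probability measure on the same points as $\widehat F$. Other choices allow functions outside $L^2(F)$, and an explicit one is given in Subsection 2.4.

Put $\widetilde U_n(\varphi)=\widetilde F(\varphi)-\int\varphi\,dF$, and let $U_n(\varphi)$ be the same quantity with all $v_i$ replaced by 1. For $h_\varphi=0$, $U_n(\varphi)=\int\varphi\,d(\widehat F-F)$ is the process of Zamini and Jomhoori.

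Section 2 gives the limit theorems for $\widetilde U_n$ and the matching lower bounds. Section 3 proves the lemmas on which they rest and states the published results that we use.

## 2. Main Results

Weak convergence, written $\Rightarrow$, and almost sure convergence are understood in the outer sense of Van der Vaart and Wellner (1996). We write $\|\cdot\|$ for the norm of $L^2(P)$, $|\cdot|$ for that of $\ell^2$, and $\bar\varphi=\varphi-\int\varphi\,dF$. Positive constants $c,C$ may change from line to line.

**Definition 2.1.** *For a measure $\nu$, let $N_{[\,]}(\epsilon,\mathcal F,L^p(\nu))$ be the least number of brackets $[l,u]$ with $l,u\in L^p(\nu)$ and $\|u-l\|_{L^p(\nu)}\le\epsilon$ that cover $\mathcal F$. Put*
$$J(\mathcal F,\nu)=\int_0^1\sqrt{\log N_{[\,]}(\epsilon,\mathcal F,L^2(\nu))}\,d\epsilon .$$

**Definition 2.2.** *For $\varphi\in L^1(F)$ and $h\in\mathcal H$, the estimating function is*
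$$\zeta(\varphi,h)=\mu\Big[\frac{\delta\,(\bar\varphi-\psi_h)(z)}{w(z)}+(1-\delta)h(z)\Big].$$
*Put $\zeta_\varphi=\zeta(\varphi,h_\varphi)$, $\mathcal G=\{\zeta_\varphi:\varphi\in\mathcal F\}$ and*
$$\sigma^2(\varphi)=\inf_{h\in\mathcal H}\|\zeta(\varphi,h)\|^2=\mu\inf_{h\in\mathcal H}\Big\{\int\frac{(\bar\varphi-\psi_h)^2}{w}\,dF+\int h^2\bar F\,dz\Big\}. \tag{2.1}$$

Every estimating function has mean zero. With $\widetilde{\mathbb P}_nf=n^{-1}\sum v_if(X_i)$, formula (1.2) gives the exact identities
$$\widetilde U_n(\varphi)=\frac{\widetilde{\mathbb P}_n\zeta_\varphi}{\widetilde{\mathbb P}_n(\mu\delta/w)},\qquad U_n(\varphi)=\frac{\mathbb P_n\zeta_\varphi}{\mathbb P_n(\mu\delta/w)}. \tag{2.2}$$
By Lemma 3.2, both denominators tend to 1 almost surely.

Let $\Pi$ be the orthogonal projection of $L^2(P)$ onto the closed span $\mathcal N$ of the $g_j$. When $\sigma(\varphi)<\infty$, put
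$$\widetilde\zeta(\varphi)=\zeta(\varphi,h)-\Pi\zeta(\varphi,h)$$
for any $h$ with $\zeta(\varphi,h)\in L^2(P)$. By Lemma 3.1, this function does not depend on $h$, and its norm is $\sigma(\varphi)$.

### 2.1. The Uniform Law of Large Numbers

**Theorem 2.1.** *If $\mathcal G$ is $P$-Glivenko–Cantelli with an integrable envelope $G$, then $\|\widetilde U_n\|_{\mathcal F}\to0$ a.s. For $h_\varphi=0$, it suffices that $N_{[\,]}(\epsilon,\mathcal F,L^1(F))<\infty$ for all $\epsilon>0$.*

*Proof.* Lemma 3.2 gives $\|\widetilde{\mathbb P}_n-\mathbb P_n\|_{\mathcal G}\le\max_i|v_i-1|\,\mathbb P_nG\to0$ a.s., and (2.2) yields the first claim. For $h_\varphi=0$, a bracket $[l,u]$ for $\mathcal F$ produces the bracket
$$\Big[\frac{\mu\delta}{w}\Big(l-\int u\,dF\Big),\ \frac{\mu\delta}{w}\Big(u-\int l\,dF\Big)\Big] \tag{2.3}$$
for $\mathcal G$. Its length in $L^1(P)$ is $2\int(u-l)\,dF$, so Proposition 3.1(d) applies. □

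The NPMLE does not have this property.

**Example 2.1.** Let $\tau=1$ and $F=(F_0+F_1)/2$, where $1-F_0(z)=\lfloor z\rfloor^{-2}$ and $1-F_1(z)=e^{1-z}$ for $z\ge1$. The support is unbounded and (iv) holds. The continuous function $\varphi(y)=y^3\operatorname{dist}(y,\mathbb Z)$ vanishes on the support of $F_0$, so it has all moments under $F$.

The NPMLE $\check F$ is carried by the $Z_i$ and maximizes
$$\prod_i\frac{Q\{Z_i\}^{\delta_i}\,Q[Z_i,\infty)^{1-\delta_i}}{\int y\,dQ}$$
over measures $Q$ (Vardi, 1989). Let $M=\max_iZ_i$. Adding a small mass at $M$ cannot increase this product, so $1/\check F\{M\}\le nM/\int y\,d\check F\le nM$. Hence
$$\int\varphi\,d\check F\ge M^2\operatorname{dist}(M,\mathbb Z)/n .$$

By (1.1), the censored observations have a density of exact order $z^{-2}$. Thus $M>n^{3/4}$ with probability tending to 1. Beyond $n^{3/4}$, the expected number of uncensored observations is $O(n^{-1/2})$, and that of censored observations within $n^{-1/3}$ of an integer is $O(n^{-1/12})$. Therefore $\int\varphi\,d\check F\ge n^{1/6}$ with probability tending to 1.

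### 2.2. The Uniform Central Limit Theorem

The following is the main result.

**Theorem 2.2.** *Let $F$ be any law on $(0,\infty)$ with finite mean, and suppose that $\mathcal G$ is $P$-Donsker. Then*
$$\big(\sqrt n\,U_n,\ \sqrt n\,\widetilde U_n\big)\Rightarrow\big(\widetilde W+W',\ \widetilde W\big)\quad\text{in }L^\infty(\mathcal F)^2 .$$
*Here $\widetilde W$ and $W'$ are independent tight centred Gaussian processes, with*
$$E\,\widetilde W(\varphi)\widetilde W(\phi)=P\big(\widetilde\zeta(\varphi)\widetilde\zeta(\phi)\big),\qquad E\,W'(\varphi)W'(\phi)=P\big(\Pi\zeta_\varphi\,\Pi\zeta_\phi\big).$$
*In particular, $\operatorname{Var}\widetilde W(\varphi)=\sigma^2(\varphi)$.*

*Proof.* Section 3 defines regularized projections $\Pi_\lambda$ that converge strongly to $\Pi$ as $\lambda\downarrow0$. By Lemma 3.3,
$$\sup_{f\in\mathcal G}\big|\sqrt n\,\widetilde{\mathbb P}_nf-\mathbb G_n(f-\Pi_{\lambda_n}f)\big|\to0\quad\text{a.s.} \tag{2.4}$$
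For fixed $f$, the variance of $\mathbb G_n(\Pi_{\lambda_n}f-\Pi f)$ tends to zero. Let $B$ be the isonormal Gaussian process on $L^2(P)$. By the multivariate central limit theorem, the finite-dimensional laws of $\big(\mathbb G_nf,\mathbb G_n(f-\Pi_{\lambda_n}f)\big)$ converge to those of $\big(B(f),B(f-\Pi f)\big)$.

For tightness, put $\mathcal G_\eta=\{f-f':f,f'\in\mathcal G,\ \|f-f'\|\le\eta\}$ for $0<\eta<1$. By Proposition 3.1(a), $\mathcal G$ is totally bounded and the Gaussian width $\Gamma(\mathcal G_\eta)$ tends to zero with $\eta$. Since $n\lambda_n^2\to\infty$, Lemma 3.4 with $t=1/\eta$ gives
$$\limsup_n\Pr\Big\{\sup_{f\in\mathcal G_\eta}|\mathbb G_n\Pi_{\lambda_n}f|>C\big(\Gamma(\mathcal G_\eta)+\sqrt\eta\big)\Big\}\le4e^{-1/\eta}.$$
Thus $\mathbb G_n\Pi_{\lambda_n}$ is asymptotically equicontinuous on $\mathcal G$, as is $\mathbb G_n$. The pair therefore converges in $L^\infty(\mathcal G)^2$.

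Now use (2.2), (2.4) and Slutsky's lemma, with $\widetilde W(\varphi)=B(\widetilde\zeta(\varphi))$ and $W'(\varphi)=B(\Pi\zeta_\varphi)$. These processes are indexed by orthogonal subspaces, so they are independent. □

**Remark 2.1.** Convergence of the first coordinate is elementary and is not claimed as new. By (2.2), it is equivalent to the hypothesis. So $\widetilde F$ satisfies the uniform central limit theorem on every class on which $\widehat F$ does.

For $h_\varphi=0$, Lemma 3.1(b) shows that $W'(\varphi)=0$ if and only if $\int_{(z,\infty)}\bar\varphi\,dF=0$ for almost every $z>\tau$. Hence $\widetilde F$ has strictly smaller asymptotic variance than $\widehat F$, unless $\bar\varphi=0$ holds $F$-a.e. on $(\tau,\infty)$.

**Corollary 2.1.** *Let $h_\varphi=0$ and $d\nu=dF/w$. If $E(Y^{-1})<\infty$ and $J(\mathcal F,\nu)<\infty$, then $\mathcal G$ is Donsker with a square integrable envelope, so Theorem 2.2 applies.*

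*Proof.* The measure $\nu$ is finite, and $\int|u-l|\,dF\le\sqrt\tau\,\|u-l\|_{L^2(\nu)}$. So (2.3) has length at most $C\|u-l\|_{L^2(\nu)}$ in $L^2(P)$. Apply Proposition 3.1(d). □

Under (iv), the norms of $L^2(\nu)$ and $L^2(F)$ are equivalent. The corollary therefore covers the hypotheses of Theorem 2.2 of Zamini and Jomhoori, whose limit is $\widetilde W+W'$. It also covers the indicators of $(0,t]$, $t>0$, under the sole condition $E(Y^{-1})<\infty$.

We next show that $\widetilde W$ cannot be improved.

**Definition 2.3.** *For bounded $a$ with $\int a\,dF=0$, put $dF_{n,a}=(1+n^{-1/2}a)\,dF$. Estimators $\Theta_n$ are regular on $\mathcal F$ at $F$ if, under $F_{n,a}$, the process $\sqrt n\big(\Theta_n(\varphi)-\int\varphi\,dF_{n,a}\big)$ converges in law in $L^\infty(\mathcal F)$ to a tight limit that does not depend on $a$.*

**Theorem 2.3.** (a) *Under the hypothesis of Theorem 2.2, $\widetilde F$ is regular on $\mathcal F$. The limit of any regular estimator is distributed as $\widetilde W$ plus an independent process.*

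(b) *If $\varphi\in L^1(F)$ and $\sigma(\varphi)=\infty$, then no estimator is regular on $\{\varphi\}$.*

*Proof.* We use the score operator method; see Van der Vaart (1991). For bounded $a$, put
$$Aa(z,1)=a(z),\qquad Aa(z,0)=\frac1{\bar F(z)}\int_{(z,\infty)}a\,dF .$$
By (1.1), the law of $X$ under $F_{n,a}$ has $P$-density $(1+n^{-1/2}Aa)/(1+n^{-1/2}PAa)$. The model is thus locally asymptotically normal with bounded score $s_a=Aa-PAa$. Moreover, $\sqrt n\int\varphi\,d(F_{n,a}-F)=\int\bar\varphi a\,dF$.

(a) By Lemma 3.1, the centred function $\widetilde\zeta(\varphi)$ lies in the closure of the scores, and $P(\widetilde\zeta(\varphi)s_a)=\int\bar\varphi a\,dF$. The proof of Theorem 2.2 gives $\sqrt n\,\widetilde U_n(\varphi)=\mathbb G_n\widetilde\zeta(\varphi)+o_p(1)$ for each $\varphi$, together with asymptotic tightness. By Le Cam's third lemma, the limit of $\sqrt n\,\widetilde U_n$ under $F_{n,a}$ is $\widetilde W$ shifted by $\varphi\mapsto\int\bar\varphi a\,dF$. This is regularity. The second claim is Proposition 3.5.

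(b) Suppose a regular estimator has limit $L$. For $s_a\ne0$, Proposition 3.5 applied to the line through $s_a$ gives
$$|Ee^{itL}|\le\exp\Big\{-\frac{t^2}{2\|s_a\|^2}\Big(\int\bar\varphi a\,dF\Big)^2\Big\}.$$
The left side is positive for small $t$, and $s_a=0$ only if $a=0$ $F$-a.e. Hence $s_a\mapsto\int\bar\varphi a\,dF$ is a bounded linear functional.

So there is a centred $f\in L^2(P)$ with $P(fAa)=\int\bar\varphi a\,dF$ for all bounded centred $a$. Both sides vanish for constant $a$, so the equality holds for all bounded $a$. Identity (3.1) then shows that $f=\zeta(\varphi,h)$, with $h=f(\cdot,0)/\mu$ on $(\tau,\infty)$. Thus $\sigma(\varphi)<\infty$. □

**Remark 2.2.** The weight in Corollary 2.1 is needed. Take the density $3y^2$ on $(0,1)$ and $\varphi(y)=1/y$. Then $\varphi\in L^2(F)$, but $\sigma(\varphi)=\infty$, because each $\psi_h$ vanishes near zero. In particular $\zeta(\varphi,0)$ has infinite variance. So (iv) cannot be replaced by a bounded density and $E(Y^{-2})<\infty$, as suggested in Remark 2.2 of Zamini and Jomhoori.

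### 2.3. The Uniform LIL

Put $\beta_n=\sqrt{2\log\log n}$ for $n\ge3$.

**Theorem 2.4.** *Suppose that $\mathcal G$ is $P$-Donsker, with a measurable envelope $G$ such that $P\big(G^2/\log\log(3+G)\big)<\infty$. Then, almost surely, the sequence $\sqrt n\,\widetilde U_n/\beta_n$ is relatively compact in $L^\infty(\mathcal F)$, and its set of limit points is*
$$\big\{\varphi\mapsto P(\widetilde\zeta(\varphi)e):\ e\in L^2(P),\ \|e\|\le1\big\}.$$
*Consequently, $\limsup_n\sqrt n\,\|\widetilde U_n\|_{\mathcal F}/\beta_n=\sup_{\varphi\in\mathcal F}\sigma(\varphi)$ a.s.*

*Proof.* By (2.2) and (2.4), it suffices to study $V_n(f)=\mathbb G_n(f-\Pi_{\lambda_n}f)/\beta_n$ on $\mathcal G$. Let
$$\mathcal K=\{f\mapsto P((f-\Pi f)e):\|e\|\le1\}.$$
Its elements are 1-Lipschitz on the totally bounded set $\mathcal G$. It is compact, by the Arzelà–Ascoli theorem and weak compactness of the unit ball.

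Fix $\eta>0$ and a finite $\eta$-net $\mathcal E\subset\mathcal G$. Proposition 3.4 and Lemma 3.5(a) give
$$\limsup_n\sup_{f\in\mathcal G_\eta}|V_n(f)|\le C\eta\quad\text{a.s.},$$
with $C$ universal. So, almost surely, for all large $n$ and all $x\in\mathcal K$,
$$\|V_n-x\|_{\mathcal G}\le\|V_n-x\|_{\mathcal E}+(C+2)\eta .$$
Apply Lemma 3.5(b), and apply Proposition 3.4 to the finite class $\{f-\Pi f:f\in\mathcal E\}$. They show that the restrictions of $V_n$ to $\mathcal E$ are almost surely bounded, with the restriction of $\mathcal K$ as limit set.

Letting $\eta\downarrow0$ along a sequence, we find that $\operatorname{dist}(V_n,\mathcal K)\to0$ and that every point of $\mathcal K$ is a limit point. □

### 2.4. Classes That Are Not Square Integrable

For $1/2<\alpha\le1$, let
$$\mathcal F_\alpha=\{\varphi:\ \varphi(0)=0,\ |\varphi(x)-\varphi(y)|\le|x-y|^\alpha\text{ for }x,y\ge0\}.$$
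The supremum over $\mathcal F_1$ is the Kantorovich–Rubinstein norm. If $EY^{2\alpha}=\infty$, then $\zeta(y^\alpha,0)$ has infinite variance. By (2.2), $\widehat F$ is then not even $\sqrt n$-consistent on $\mathcal F_\alpha$.

For $j\ge1$ put $t_j=\tau j^2$, $\Delta_j=(t_j,t_{j+1}]$ and $\ell_j=\tau(2j+1)$. In (1.2), take
$$h_\varphi=\frac{\varphi(t_{j+1})-\varphi(t_j)}{\ell_j}\quad\text{on }\Delta_j . \tag{2.5}$$
This function is bounded, so it belongs to $\mathcal H$. The rule depends on neither $F$ nor $\alpha$.

**Theorem 2.5.** *Let $1/2<\alpha\le1$, and consider the conditions*
$$E(Y^{-1})<\infty,\qquad\int_1^\infty z^{(2\alpha-3)/4}\sqrt{\bar F(z)}\,dz<\infty. \tag{2.6}$$

(a) *Under (2.6), the conclusions of Theorems 2.2, 2.3(a) and 2.4 hold on $\mathcal F_\alpha$ with the choice (2.5).*

(b) *Suppose that $F$ has a nonincreasing density on some half-line $(y_0,\infty)$. If any estimator is regular on $\mathcal F_\alpha$ at $F$, then (2.6) holds.*

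*Proof.* Since $\bar F$ is monotone, the integral in (2.6) is finite exactly when
$$D:=\sum_{k\ge0}2^{k(\alpha+1/2)}\sqrt{\bar F(\tau4^k)}<\infty .$$
Part (a) therefore follows from Lemma 3.6.

For (b), Theorem 2.3(b) gives $\sigma(\varphi)<\infty$ on $\mathcal F_\alpha$. For $\varphi(y)=y^\alpha$, the function $|\bar\varphi|$ is bounded away from zero near the origin. Hence (2.1) forces $E(Y^{-1})<\infty$.

Let $L$ be the limit of the regular estimator, and choose $r>0$ with $\Pr\{\|L\|_{\mathcal F_\alpha}\le r\}\ge0.9$. Let $\rho$ be the density, and take the functions $\varphi_j$, $j\ge j_0$, of Lemma 3.7. The sums $\sum_{j=j_0}^m\pm\varphi_j$ form a finite class of bounded functions in $\mathcal F_\alpha$, to which Theorem 2.3(a) applies with $h_\varphi=0$.

By linearity, the supremum of $|\widetilde W|$ over this class is $V=\sum_{j=j_0}^m|\widetilde W(\varphi_j)|$. Anderson's inequality gives $\Pr\{V\le r\}\ge0.9$. With $s=\sum_{j=j_0}^m\sigma(\varphi_j)$, we have $EV=\sqrt{2/\pi}\,s$ and $EV^2\le s^2$. If $s>0$, the Paley–Zygmund inequality gives $\Pr\{V>EV/2\}\ge1/(2\pi)>0.1$. Hence $EV\le2r$ for every $m$, and Lemma 3.7 yields
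$$\sum_{j\ge j_0}j^{\alpha+1/2}\sqrt{\rho(2t_{j+1})}<\infty .$$

For $2^k\le j<2^{k+1}$ we have $2t_{j+1}\le\tau4^{k+2}$. So $\sum_{k\ge k_0}2^{k(\alpha+3/2)}\sqrt{\rho(\tau4^k)}<\infty$ for some $k_0$. For large $k$, monotonicity of $\rho$ also gives
$$\sqrt{\bar F(\tau4^k)}\le\sum_{i\ge k}\sqrt{3\tau4^i\rho(\tau4^i)} .$$
Multiplying by $2^{k(\alpha+1/2)}$, summing over $k$ and interchanging the sums, we obtain $D<\infty$. □

**Remark 2.3.** The integral in (2.6) is finite if $EY^{p}<\infty$ for some $p>\alpha+1/2$. For the Pareto law $\bar F(z)=z^{-b}$, $z\ge1$, with $b>1$, regular estimation on $\mathcal F_\alpha$ is possible exactly when $b>\alpha+1/2$. The estimator $\widehat F$ requires $b>2\alpha$. On the Lipschitz class, the two thresholds are $3/2$ and $2$.

## 3. Proofs

For $f\in L^2(P)$ write $f_1(z)=f(z,1)$ and $f_0(z)=f(z,0)I\{z>\tau\}$. Then $f_0\in\mathcal H$. For bounded $a$, Fubini's theorem gives
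$$\mu P(fAa)=\int a\,(wf_1+\psi_{f_0})\,dF. \tag{3.1}$$

**Lemma 3.1.** (a) *$\mathcal N=\{\kappa_h:h\in\mathcal H\}\cap L^2(P)$, and $\mathcal N^\perp$ is the closure of $\{Aa:a\text{ bounded}\}$.*

(b) *A function $f\in L^2(P)$ is orthogonal to $\mathcal N$ if and only if*
$$D_f(z):=\int_{(z,\infty)}f_1\,dF-f_0(z)\bar F(z)=0\quad\text{for a.e. }z>\tau .$$

(c) *On $\{\varphi:\sigma(\varphi)<\infty\}$, the map $\widetilde\zeta$ is well defined and linear. It satisfies $\|\widetilde\zeta(\varphi)\|=\sigma(\varphi)$ and $P(\widetilde\zeta(\varphi)Aa)=\int\bar\varphi a\,dF$ for bounded $a$.*

*Proof.* Put $\mathcal N'=\{\kappa_h:h\in\mathcal H\}\cap L^2(P)$. By (3.1), $f$ is orthogonal to every $Aa$ exactly when $wf_1=-\psi_{f_0}$ $F$-a.e., that is, when $f=\kappa_{-f_0}$. So $\mathcal N'=\{Aa\}^\perp$. In particular, $\mathcal N'$ is closed and contains $\mathcal N$. If $\tau_F\le\tau$, both spaces are zero and (a), (b) are immediate. Assume $\tau_F>\tau$.

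For Lebesgue integrable $h\in\mathcal H$, Fubini's theorem gives
$$\mu P(f\kappa_h)=\int_\tau^\infty hD_f\,dz. \tag{3.2}$$
So $D_f=0$ implies $f\perp\mathcal N$. Conversely, let $f\perp\mathcal N$. The function $D_f$ is the sum of a bounded and an integrable function. The substitution $x=e^{-(z-\tau)/\tau}$ turns it into an integrable function on $(0,1)$. By (3.2) with $h=h_j$, all moments of that function vanish. The Weierstrass theorem gives $D_f=0$ a.e., which proves (b).

By (b) and (3.2), $\kappa_h\in\mathcal N$ for every Lebesgue integrable $h\in\mathcal H$. Now let $\kappa_h\in\mathcal N'$ be arbitrary. For $\tau<M<\tau_F$ and $R>0$, put
$$h^{R,M}(z)=h(z)I\{|\psi_h(z)|<R,\ z<M\}.$$
This function is integrable, since $\bar F(M)>0$. By the chain rule for absolutely continuous functions, its primitive is $\psi_h(\min(y,M))$ truncated at $\pm R$. Let $M\uparrow\tau_F$ and then $R\to\infty$. Dominated convergence gives $\kappa_{h^{R,M}}\to\kappa_h$ in $L^2(P)$. This proves (a).

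Finally, $\zeta(\varphi,h)-\zeta(\varphi,h')=\mu\kappa_{h'-h}$. By (a), the square integrable estimating functions of $\varphi$ form a coset of $\mathcal N$, whose element of least norm is $\widetilde\zeta(\varphi)$. Linearity follows from that of $\zeta$ in $(\varphi,h)$. The last identity follows from (3.1) and $Aa\perp\mathcal N$. □

We shall use the following bound. If $\xi$ takes values in the unit ball of a separable Hilbert space, then $E|\mathbb G_n\xi|\le1$, and the bounded differences inequality gives
$$\Pr\{|\mathbb G_n\xi|>1+\sqrt{2t}\}\le e^{-t},\qquad t>0. \tag{3.3}$$
Put $\Sigma=P(g\otimes g)$.

**Lemma 3.2.** *Almost surely,*
$$|\mathbb P_ng|+\|\Sigma_n-\Sigma\|_{\rm op}=O\big(\sqrt{\log n/n}\big),\qquad|\theta_n|=O\big(n^{-1/4}\sqrt{\log n}\big).$$
*Consequently, almost surely, $v_i=1-\langle\theta_n,g(X_i)\rangle$ for all $i\le n$ when $n$ is large, $\max_i|v_i-1|\to0$, and the denominators in (2.2) tend to 1.*

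*Proof.* Apply (3.3), with $t=2\log n$, to $g$ and to $g\otimes g$ in the Hilbert–Schmidt norm. The Borel–Cantelli lemma gives the first bound. The second follows from $|\theta_n|\le|\mathbb P_ng|/\lambda_n$. The remaining claims follow from $|g|\le1$, $P(\mu\delta/w)=1$ and the strong law. □

Define $S:\ell^2\to L^2(P)$ by $S\theta=\langle\theta,g\rangle$. Then $S^*f=P(fg)$, $S^*S=\Sigma$, and the range of $S$ is dense in $\mathcal N$. For $\lambda>0$ put
$$\Pi_\lambda f=\big\langle(\Sigma+\lambda)^{-1}S^*f,\ g\big\rangle .$$
This function is everywhere defined and centred. As an operator, $\Pi_\lambda=SS^*(SS^*+\lambda)^{-1}$. By the spectral theorem, it is a contraction and converges strongly to $\Pi$ as $\lambda\downarrow0$.

Since $x/(x+\lambda)^2\le1/(4\lambda)$ for $x\ge0$, we have $\|S(\Sigma+\lambda)^{-1}\|_{\rm op}\le1/(2\sqrt\lambda)$. Hence
$$\sup|\Pi_\lambda f|\le\frac{\|f\|}{2\sqrt\lambda},\qquad|\mathbb G_n\Pi_\lambda f|\le\frac{\|f\|\,|\mathbb G_ng|}{2\sqrt\lambda}. \tag{3.4}$$
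In particular, $f\mapsto\mathbb G_n\Pi_\lambda f$ is continuous on the separable space $L^2(P)$, so its suprema are measurable.

**Lemma 3.3.** *If $\mathcal G$ is a Donsker class of centred functions, then*
$$\sup_{f\in\mathcal G}\big|\widetilde{\mathbb P}_nf-\mathbb P_n(f-\Pi_{\lambda_n}f)\big|=O\big(n^{-7/12}\sqrt{\log n}\big)\quad\text{a.s.}$$

*Proof.* Put $\theta_n^\circ=(\Sigma+\lambda_n)^{-1}\mathbb P_ng$, so that $P(fS\theta_n^\circ)=\mathbb P_n\Pi_{\lambda_n}f$. By Lemma 3.2, for large $n$,
$$\widetilde{\mathbb P}_nf-\mathbb P_n(f-\Pi_{\lambda_n}f)=-P\big(fS(\theta_n-\theta_n^\circ)\big)-(\mathbb P_n-P)(fS\theta_n). \tag{3.5}$$
Since $\theta_n-\theta_n^\circ=(\Sigma+\lambda_n)^{-1}(\Sigma-\Sigma_n)\theta_n$,
$$\|S(\theta_n-\theta_n^\circ)\|\le\lambda_n^{-1/2}\|\Sigma_n-\Sigma\|_{\rm op}|\theta_n|=O(n^{-5/8}\log n)\quad\text{a.s.}$$
As $\mathcal G$ is bounded in $L^2(P)$, this controls the first term of (3.5).

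The second term is at most $|\theta_n|R_n$ in absolute value, where
$$R_n=\sum_{j\ge1}\Big(\sup_{f\in\mathcal G}|(\mathbb P_n-P)(fg_j)|\Big)^*$$
and the star denotes a measurable cover. Proposition 3.1(a),(b) and $|g_j|\le2^{-j}$ give $ER_n\le Cn^{-1/2}$. By Proposition 3.1(c), $R_n$ is a reverse submartingale. Doob's inequality gives
$$\Pr\Big\{\sup_{n\ge m}R_n>m^{-1/3}\Big\}\le Cm^{-1/6}.$$
The Borel–Cantelli lemma along $m=2^k$ yields $R_n=O(n^{-1/3})$ a.s. The bound on $|\theta_n|$ completes the proof. □

For $\mathcal A\subset L^2(P)$, the Gaussian width $\Gamma(\mathcal A)$ is the supremum of $E\max_{f\in\mathcal A'}|B(f)|$ over finite sets $\mathcal A'\subset\mathcal A$. The next lemma uses an idea familiar from smoothed empirical processes (Giné and Nickl, 2008): after regularization, Gaussian width alone controls the process.

**Lemma 3.4.** *Let $\Gamma(\mathcal A)<\infty$ and $r=\sup_{f\in\mathcal A}\|f\|$. For $0<\lambda\le1$ and $1\le t\le n\lambda^2$,*
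$$\Pr\Big\{\sup_{f\in\mathcal A}|\mathbb G_n\Pi_\lambda f|>C\big(\Gamma(\mathcal A)+r\sqrt t\big)\Big\}\le4e^{-t},$$
*where $C$ is universal.*

*Proof.* By Bernstein's inequality and (3.4), $|\mathbb G_n\Pi_\lambda f|$ exceeds $\|f\|\big(\sqrt{2x}+x/(6\sqrt{n\lambda})\big)$ with probability at most $2e^{-x}$. Thus
$$\Pr\{|\mathbb G_n\Pi_\lambda f|>2\|f\|\sqrt x\}\le2e^{-x},\qquad0<x\le4n\lambda. \tag{3.6}$$

Take the sets $\mathcal A_s$ of Proposition 3.2, and let $\pi_sf$ be a point of $\mathcal A_s$ nearest to $f$. Define integers $s_0\le s_1$ by $2^{s_0}\le t<2^{s_0+1}$ and $2^{s_1}\le n\lambda<2^{s_1+1}$. Write
$$f=\pi_{s_0}f+\sum_{s_0<s\le s_1}(\pi_sf-\pi_{s-1}f)+(f-\pi_{s_1}f).$$
At each level $s_0\le s\le s_1$, at most $2^{2^{s+1}}$ functions occur. Apply (3.6) to each of them with $x=4\cdot2^s$. Outside an event of probability at most $\sum_{s\ge s_0}2e^{-2^{s+1}}\le3e^{-t}$, every $f\in\mathcal A$ satisfies
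$$|\mathbb G_n\Pi_\lambda\pi_{s_1}f|\le4r\sqrt t+4\sum_{s_0<s\le s_1}2^{s/2}\|\pi_sf-\pi_{s-1}f\|\le4r\sqrt t+C\,\Gamma(\mathcal A).$$

For the last term of the decomposition, Proposition 3.2 gives $\|f-\pi_{s_1}f\|\le C\,\Gamma(\mathcal A)/\sqrt{n\lambda}$. By (3.3) and (3.4), outside an event of probability at most $e^{-t}$,
$$\sup_{f\in\mathcal A}|\mathbb G_n\Pi_\lambda(f-\pi_{s_1}f)|\le C\,\Gamma(\mathcal A)\sqrt{\frac{t}{n\lambda^2}}\le C\,\Gamma(\mathcal A).\qquad\square$$

**Lemma 3.5.** (a) *For $\mathcal A$ and $r$ as in Lemma 3.4, and a universal $C$,*
$$\limsup_n\ \beta_n^{-1}\sup_{f\in\mathcal A}|\mathbb G_n\Pi_{\lambda_n}f|\le Cr\quad\text{a.s.}$$

(b) *For each $f\in L^2(P)$, $\mathbb G_n(\Pi_{\lambda_n}f-\Pi f)/\beta_n\to0$ a.s.*

*Proof.* (a) On the block $16^k\le n<N=16^{k+1}$, the parameter $\lambda_n$ equals $\lambda=2^{-k}$. Apply Proposition 3.3 to the vectors $g(X_i)$ and the continuous seminorm
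$$x\mapsto\sup_{f\in\mathcal A}|\langle(\Sigma+\lambda)^{-1}S^*f,x\rangle| .$$
Then use Lemma 3.4 with sample size $N$ and $t=2\log k$, where $k\ge2$. With probability at least $1-Ck^{-2}$,
$$\sup_{f\in\mathcal A}|\mathbb G_n\Pi_{\lambda_n}f|\le C\big(\Gamma(\mathcal A)+r\sqrt{\log k}\big)$$
throughout the block. Since $\log k\sim\log\log n$ there, the Borel–Cantelli lemma gives (a).

(b) The range of $\Sigma$ is dense in $(\ker S)^\perp$, so the range of $S\Sigma$ is dense in $\mathcal N$. Given $\eta>0$, choose $\theta$ such that $q=\Pi f-S\Sigma\theta$ has $\|q\|\le\eta$. Since $S^*f=S^*\Pi f$,
$$\Pi_\lambda f-\Pi f=\Pi_\lambda q-q-\lambda S(\Sigma+\lambda)^{-1}\Sigma\theta .$$
Apply $\mathbb G_n/\beta_n$ with $\lambda=\lambda_n$. Almost surely, the first term has upper limit at most $C\eta$ in absolute value, by (a). The second has upper limit at most $\eta$, by the classical LIL. The third is bounded by $\lambda_n|\theta||\mathbb G_ng|/\beta_n$, which tends to zero by Lemma 3.2. Let $\eta\downarrow0$ along a sequence. □

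The last two lemmas concern $\mathcal F_\alpha$. The first uses the partition method of Van der Vaart (1996). The spacing of the knots $t_j$ is chosen to balance the censored and uncensored contributions.

**Lemma 3.6.** *If $E(Y^{-1})<\infty$ and $D<\infty$, then the class $\mathcal G$ built from $\mathcal F_\alpha$ and (2.5) is Donsker with a square integrable envelope.*

*Proof.* On $(\tau,\infty)$, let $r_\varphi$ be $\varphi$ minus its linear interpolant at the knots. Then $\zeta_\varphi=\mu\sum_{j\ge0}q_{j,\varphi}$, where
$$q_{0,\varphi}=\frac{\delta}{w(z)}\Big(\varphi(\min(z,\tau))-\int\varphi\,dF\Big),$$
$$q_{j,\varphi}=I\{z\in\Delta_j\}\Big(\frac{\delta\,r_\varphi(z)}\tau+(1-\delta)h_\varphi(z)\Big),\qquad j\ge1 .$$
Let $\mathcal Q_j=\{q_{j,\varphi}:\varphi\in\mathcal F_\alpha\}$. Since $|\int\varphi\,dF|\le EY^\alpha$, the class $\mathcal Q_0$ has envelope $G_0=C\delta/w\in L^2(P)$.

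On $\Delta_j$ we have $|h_\varphi|\le\ell_j^{\alpha-1}$. The function $u\mapsto\ell_j^{-\alpha}r_\varphi(t_j+\ell_ju)$ vanishes at 0 and has Hölder constant at most 2 on $[0,1]$. So $\mathcal Q_j$ has envelope
$$G_j=I\{z\in\Delta_j\}\big(2\delta\,\ell_j^\alpha/\tau+(1-\delta)\ell_j^{\alpha-1}\big).$$

A ball of $\alpha$-Hölder functions on a compact interval has $\epsilon$-entropy at most $C\epsilon^{-1/\alpha}$ in the supremum norm (Van der Vaart and Wellner, 1996, Theorem 2.7.1). Hence, for $0<\epsilon\le1$ and uniformly in $j\ge0$,
$$\log N_{[\,]}\big(\epsilon\|G_j\|,\mathcal Q_j,L^2(P)\big)\le C\epsilon^{-1/\alpha}.$$
As $\alpha>1/2$, Proposition 3.1(d) gives $E^*\|\mathbb G_n\|_{\mathcal Q_j}\le C\|G_j\|$ for all $n$ and $j$. It also shows that each class $\{\sum_{j\le m}q_{j,\varphi}:\varphi\in\mathcal F_\alpha\}$ is Donsker.

Let $p_j$ be the $F$-measure of $\Delta_j$. By (1.1),
$$\|G_j\|\le C\Big(j^\alpha\sqrt{p_j}+j^{\alpha-1/2}\sqrt{\bar F(t_j)}\Big),\qquad j\ge1.$$
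The Cauchy–Schwarz inequality then gives
$$\sum_{2^k\le j<2^{k+1}}\|G_j\|\le C\,2^{k(\alpha+1/2)}\sqrt{\bar F(\tau4^k)} .$$
Thus $\sum_j\|G_j\|<\infty$, and $\mu\sum_jG_j$ is a square integrable envelope. Moreover,
$$\sup_nE^*\sup_\varphi\Big|\mathbb G_n\sum_{j>m}q_{j,\varphi}\Big|\le C\sum_{j>m}\|G_j\|\to0\quad\text{as }m\to\infty .$$
The empirical process on $\mathcal G$ is therefore approximated, uniformly in $n$, by asymptotically tight processes. So it is asymptotically tight, and $\mathcal G$ is Donsker. □

**Lemma 3.7.** *Suppose that $E(Y^{-1})<\infty$ and that $F$ has a nonincreasing density $\rho$ on $[t_{j_0},\infty)$. For $j\ge j_0$ put*
$$u_j(y)=\sin\big(2\pi(y-t_j)/\ell_j\big)I\{y\in\Delta_j\},\qquad\varphi_j=\ell_j^\alpha u_j/(4\pi).$$
*Then every finite sum $\sum\pm\varphi_j$ lies in $\mathcal F_\alpha$, and $\sigma(\varphi_j)\ge c\,j^{\alpha+1/2}\sqrt{\rho(2t_{j+1})}$.*

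*Proof.* Each $\varphi_j$ has Hölder constant at most $1/2$ on its interval and vanishes at the knots. This gives the first claim.

Put $m_j=\rho(2t_{j+1})$, which we may assume positive. Let $a_j=m_ju_j/\rho$ on $\Delta_j$ and $a_j=0$ elsewhere. Then
$$|a_j|\le1,\qquad\int a_j\,dF=0,\qquad\int\bar\varphi_ja_j\,dF=\frac{m_j\ell_j^{\alpha+1}}{8\pi}.$$
The integral $\int_{(z,\infty)}a_j\,dF$ vanishes for $z\notin\Delta_j$, and its absolute value is at most $m_j\ell_j$ on $\Delta_j$. On that interval $\bar F(z)\ge t_{j+1}m_j$. Since $\ell_j^2\le4\tau t_{j+1}$,
$$\mu\|Aa_j\|^2\le\tau m_j\ell_j+\frac{m_j\ell_j^3}{t_{j+1}}\le5\tau m_j\ell_j .$$
By Lemma 3.1(c) and the Cauchy–Schwarz inequality,
$$\sigma(\varphi_j)\ge\frac{\int\bar\varphi_ja_j\,dF}{\|Aa_j\|}\ge c\,\ell_j^{\alpha+1/2}\sqrt{m_j}.\qquad\square$$

We close with the published results used above.

**Proposition 3.1.** (Van der Vaart and Wellner, 1996, Sections 2.1, 2.3, 2.4, Theorem 2.14.2 and Appendix A.1; Ossiander, 1987)

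(a) *A Donsker class $\mathcal G$ of centred functions is totally bounded in $L^2(P)$ and has an integrable envelope. It satisfies $\sup_nE^*\|\mathbb G_n\|_{\mathcal G}<\infty$. The widths $\Gamma(\mathcal G_\eta)$ are finite and tend to zero as $\eta\downarrow0$.*

(b) (Symmetrization and contraction) *For a class $\mathcal G$ of centred functions and a bounded measurable $q$,*
$$E^*\sup_{f\in\mathcal G}|\mathbb G_n(fq)|\le C\sup|q|\;E^*\|\mathbb G_n\|_{\mathcal G},$$
*with $C$ universal.*

(c) *For a class with an integrable envelope, suitable versions of the covers $\|\mathbb P_n-P\|^*_{\mathcal G}$ form a reverse submartingale with respect to the symmetric $\sigma$-fields.*

(d) *A class with finite bracketing numbers in $L^1(P)$ is Glivenko–Cantelli, and a class with $J(\mathcal G,P)<\infty$ is Donsker. For a class with envelope $G\in L^2(P)$,*
$$E^*\|\mathbb G_n\|_{\mathcal G}\le C\|G\|\int_0^1\sqrt{1+\log N_{[\,]}(\epsilon\|G\|,\mathcal G,L^2(P))}\,d\epsilon .$$

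**Proposition 3.2.** (Majorizing measure theorem; Talagrand, 2014, Chapter 2) *If $\Gamma(\mathcal A)<\infty$, there are sets $\mathcal A_s\subset\mathcal A$, $s\ge0$, with at most $2^{2^s}$ elements, such that*
$$\sup_{f\in\mathcal A}\sum_{s\ge0}2^{s/2}\operatorname{dist}(f,\mathcal A_s)\le C\,\Gamma(\mathcal A),$$
*with $C$ universal.*

**Proposition 3.3.** (Montgomery-Smith, 1993) *Let $\xi_i$ be i.i.d. in a separable Banach space, and let $p$ be a continuous seminorm. With $C$ universal,*
$$\Pr\Big\{\max_{n\le N}p\Big(\sum_{i\le n}\xi_i\Big)>x\Big\}\le C\Pr\Big\{p\Big(\sum_{i\le N}\xi_i\Big)>x/C\Big\}.$$

**Proposition 3.4.** (Dudley and Philipp, 1983; see also Kuelbs and Dudley, 1980) *Let $\mathcal G$ be a Donsker class of centred functions whose envelope satisfies $P\big(G^2/\log\log(3+G)\big)<\infty$. Almost surely, $\mathbb G_n/\beta_n$ is relatively compact in $L^\infty(\mathcal G)$, with limit set $\{f\mapsto P(fe):\|e\|\le1\}$.*

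**Proposition 3.5.** (Convolution theorem; Van der Vaart and Wellner, 1996, Theorem 3.11.2) *Consider a locally asymptotically normal model indexed by a linear space of scores $s\in L^2(P)$. Suppose that $\sqrt n$ times the change of the parameter in direction $s$ is $\varphi\mapsto P(e_\varphi s)$, where the $e_\varphi$ form a bounded subset of the closure of the score space. Then the limit of a regular estimator in $L^\infty(\mathcal F)$ is distributed as a tight centred Gaussian process with covariance $P(e_\varphi e_\phi)$ plus an independent process.*
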